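# COMPLIANT SYSTEMS OF SUB- AND SUPERMODULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The integrality theorem for generalized polymatroids covers intersections of two of them, but not of three. We show that integer feasibility survives for any number of submodular upper bounds and supermodular lower bounds, provided that each function satisfies the cross inequality with all but at most one of the functions of the opposite kind. An integer solution then exists if and only if each exceptional pair is consistent, and the component sums of the integer solutions form an interval. It follows that pairwise orthogonal matroids, each of which can be covered by $k$ independent sets, have a common partition into $k$ independent sets of almost equal size. We also obtain a partial analogue of Nash-Williams' strong orientation theorem for symmetric submodular functions satisfying a parity condition. It holds for cross-free families of terminal cuts, and hence for all pairs among three terminals. The analogue for all pairs among arbitrarily many terminals remains open.

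**Contents**

Chapter I. Preliminaries
1. Introduction
2. Notation, preliminaries

Chapter II. Compliant systems
1. Separation
2. Exchanges
3. Limits of the theory

Chapter III. Applications
1. Adaptable vectors
2. Colouring orthogonal matroids
3. Halving the cuts of a connectivity function

References

## Chapter I. PRELIMINARIES

### 1. Introduction

Edmonds (1970) proved that the intersection of two integral polymatroids is an integral polyhedron. Frank (1982) gave the corresponding separation theorem: if an integer-valued supermodular function $p$ lies below an integer-valued submodular function $b$, then an integer vector lies between them. Frank and Tardos (1988), cited below as FT, placed these results in the theory of generalized polymatroids (g-polymatroids) and submodular flows. The basic relation of that theory is the cross inequality

$$b(X)-p(Y)\ge b(X-Y)-p(Y-X).$$

Functions satisfying it are called compliant, and a compliant pair defines a g-polymatroid.

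This theory stops at two. Three matroids already give NP-hard problems, and three integral g-polymatroids may meet in a single fractional point. The purpose of this paper is to show that, for the existence of integer points, the number of functions is not the real obstacle. What matters is the pattern of the non-compliant pairs.

Consider the constraints $p_i(X)\le x(X)\le b_i(X)$ for $X\subseteq S$ and $i=1,\dots,m$. Assume that $p_i$ and $b_j$ are compliant whenever $i\ne j$. No relation is assumed among the $b_i$, among the $p_i$, or between $p_i$ and $b_i$. We prove two theorems about such *compliant systems*.

1. An integer solution exists if and only if $p_i\le b_i$ for every $i$ (Theorem II.1.2). The case $m=1$ is Frank's separation theorem. The case $m=2$ is the criterion for two g-polymatroids to have a common integer point (FT, Theorem V.1.4 and Proposition V.3.4).
2. One can pass monotonically from any integer solution to any other through integer solutions, changing $x(S)$ by at most one at each step (Theorem II.2.1). Hence the values of $x(S)$ form an interval.

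Neither theorem comes from integrality of the solution polyhedron. For $m\ge3$ this polyhedron may have fractional vertices, and maximizing $x(S)$ over its integer points is NP-hard in general. The first theorem fails as soon as one function is exempted from compliance with two others.

Our first main application concerns colourings. Suppose that each of two matroids can be covered by $k$ independent sets. Then $k$ common independent sets need not suffice, and deciding whether they do is hard (Bérczi and Schwarcz (2021)). Aharoni and Berger (2006) showed that $2k$ sets suffice; see Arndt et al. (2026) for algorithms. Equality is known for strongly base orderable matroids (Davies and McDiarmid (1976)), and for further pairs by the g-polymatroid method of Takazawa and Yokoi (2019). We prove equality for any number of *pairwise orthogonal* matroids, with colour classes of almost equal size. The individual matroids may be arbitrary. The result contains the covering theorem of Edmonds (1965) as its one-matroid case. It also contains the theorem of Lovász (1979, Problem 13.33) on 2-colouring hypergraphs in which no two edges meet in exactly one node.

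The second main application was the motivation for this work. In FT, Section III.3, the weak orientation theorem of Nash-Williams (1960) is derived from g-polymatroids, and it is noted that the strong form resisted such a derivation. The strong form preserves half of every local edge-connectivity. Its classical proofs use odd-vertex pairings (see Frank (1993)), and Bernáth et al. (2008) refuted several natural extensions. The theorem has an evident analogue for symmetric submodular functions, for which pairings need not exist. **We do not prove this analogue in full**; it is stated as Problem III.3.3. We prove a version for every cross-free family of terminal cuts, and this gives the analogue for three terminals.

Chapter II contains the two general theorems and their limits. It also addresses the problem, raised in FT, Section V.5, of describing homomorphic images and sums of submodular flow polyhedra: every integral polytope is such an image. Chapter III contains the applications.

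### 2. Notation, preliminaries

The ground set $S$ is finite. We write $x(X)=\sum_{s\in X}x(s)$, and $\chi_X$ is the characteristic vector of $X$. A singleton $\{s\}$ is often written as $s$.

Unless stated otherwise, $b$ denotes a fully submodular function $2^S\to\mathbb Z\cup\{\infty\}$, and $p$ denotes a fully supermodular function $2^S\to\mathbb Z\cup\{-\infty\}$. Both vanish on the empty set. They are *compliant* if

$$b(X)-p(Y)\ge b(X-Y)-p(Y-X)\qquad\text{for all }X,Y\subseteq S. \tag{2.1}$$

Put $Q(p,b)=\{x\in\mathbb R^S: p(X)\le x(X)\le b(X)\text{ for all }X\subseteq S\}$. For compliant $p$ and $b$ this is an integral g-polymatroid.

A *compliant system* is a list $(p_1,b_1),\dots,(p_m,b_m)$, $m\ge1$, in which $p_i$ and $b_j$ are compliant whenever $i\ne j$. We write

$$Q_i=Q(p_i,b_i),\qquad Q=Q_1\cap\dots\cap Q_m .$$

Thus each $Q_i$ is the intersection of two g-polymatroids. A function without an exceptional partner can be included by pairing it with the function that is infinite on all non-empty sets.

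An *integral box* is a set $\{x:\ell\le x\le u\}$ with $\ell\le u$, $\ell(s)\in\mathbb Z\cup\{-\infty\}$ and $u(s)\in\mathbb Z\cup\{\infty\}$. A family of subsets of $W$ is *cross-free* if any two members are nested, are disjoint, or have union $W$.

We use the following known results.

**Proposition 2.1** (FT, III.1.8). *If $p$ and $b$ are compliant, the projection of $Q(p,b)$ to the coordinates in $U\subseteq S$ is defined by the restrictions of $p$ and $b$ to the subsets of $U$.*

**Proposition 2.2** (FT, Sections V.1 and V.4). *Circulation polyhedra, g-polymatroids and coordinate projections of submodular flow polyhedra are submodular flow polyhedra.*

**Proposition 2.3** (Edmonds (1965)). *For a matroid $N$ and $k\ge 1$, the sets that can be partitioned into $k$ independent sets of $N$ are the independent sets of a matroid $N^{(k)}$. Independence in $N^{(k)}$ can be tested in polynomial time.*

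Finite submodular functions given by evaluation oracles can be minimized in polynomial time (Grötschel, Lovász and Schrijver (1981)).

## Chapter II. COMPLIANT SYSTEMS

### 1. Separation

We first check that the three defining inequalities survive the restriction to a box. For an integral box let $h_s(t)=u(s)t$ for $t>0$, $h_s(t)=\ell(s)t$ for $t<0$, and $h_s(0)=0$. Put $h(y)=\sum_s h_s(y(s))$, and define

$$b^\square(X)=\min_{X'\subseteq S}\big(b(X')+h(\chi_X-\chi_{X'})\big),\qquad
p^\square(Y)=\max_{Y'\subseteq S}\big(p(Y')-h(\chi_{Y'}-\chi_Y)\big).$$

These are the formulas of FT, Proposition II.2.11. For the moment we do not require $b^\square$ and $p^\square$ to vanish on the empty set.

**Lemma 1.1.** *The function $b^\square$ is submodular and $p^\square$ is supermodular. If $p$ and $b$ satisfy the cross inequality, then so do $p^\square$ and $b^\square$.*

**Proof.** Each $h_s$ is subadditive, and it is additive on numbers of the same sign. Hence

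$$h(a')+h(c')\le h(a)+h(c) \tag{1.1}$$

whenever $a'+c'=a+c$ and $a'(s)c'(s)\ge0$ for every $s$.

Let $X'$ and $Y'$ attain the minima defining $b^\square(X)$ and $b^\square(Y)$. Apply the submodular inequality to $X'$ and $Y'$, and apply (1.1) to

$$a=\chi_X-\chi_{X'},\quad c=\chi_Y-\chi_{Y'},\quad a'=\chi_{X\cap Y}-\chi_{X'\cap Y'},\quad c'=\chi_{X\cup Y}-\chi_{X'\cup Y'}.$$

The sign condition holds because $a'(s)=1$ implies $s\in X\cup Y$, and $a'(s)=-1$ implies $s\in X'\cup Y'$. This proves that $b^\square$ is submodular. The proof for $p^\square$ is symmetric.

Now let $X'$ and $Y'$ attain $b^\square(X)$ and $p^\square(Y)$. Apply the cross inequality to $X'$ and $Y'$, and apply (1.1) to

$$a=\chi_X-\chi_{X'},\quad c=\chi_{Y'}-\chi_Y,\quad a'=\chi_{X-Y}-\chi_{X'-Y'},\quad c'=\chi_{Y'-X'}-\chi_{Y-X}.$$

Here $a'(s)=1$ implies $s\notin Y-X$, and $a'(s)=-1$ implies $s\notin Y'-X'$. So the sign condition holds again, and the cross inequality for $p^\square$ and $b^\square$ follows. $\square$

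**Separation Theorem 1.2.** *Let $(p_1,b_1),\dots,(p_m,b_m)$ be a compliant system.*

(a) *$Q$ contains an integer point if and only if $p_i\le b_i$ for every $i$.*

(b) *If an integral box meets each $Q_i$ separately, then it contains an integer point of $Q$.*

**Proof.** (a) Necessity is clear. For sufficiency we fix one coordinate at a time, as in the proof of FT, Proposition II.2.2. We use induction on $|S|$, the case $S=\emptyset$ being trivial. Choose $s\in S$ and put

$$L_i=\max_{Y\subseteq S-s}\big(p_i(Y+s)-b_i(Y)\big),\qquad U_i=\min_{X\subseteq S-s}\big(b_i(X+s)-p_i(X)\big).$$

**Claim.** $L_j\le U_i$ for all $i$ and $j$.

We must show that

$$\Delta=b_i(X+s)-p_i(X)+b_j(Y)-p_j(Y+s)$$

is non-negative for all $X,Y\subseteq S-s$. We may assume that its four terms are finite. If $i=j$, then sub- and supermodularity give

$$\Delta\ge (b_i-p_i)\big((X\cup Y)+s\big)+(b_i-p_i)(X\cap Y)\ge0 .$$

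If $i\ne j$, we use the cross inequality twice:

$$b_i(X+s)-p_j(Y+s)\ge b_i(X-Y)-p_j(Y-X),$$
$$b_j(Y)-p_i(X)\ge b_j(Y-X)-p_i(X-Y).$$

Adding these gives $\Delta\ge(b_i-p_i)(X-Y)+(b_j-p_j)(Y-X)\ge0$. This proves the claim.

Choose an integer $\alpha$ with $\max_iL_i\le\alpha\le\min_iU_i$. For $X\subseteq S-s$ define

$$b_i'(X)=\min\big(b_i(X),\,b_i(X+s)-\alpha\big),\qquad p_i'(X)=\max\big(p_i(X),\,p_i(X+s)-\alpha\big).$$

These are the restrictions of $b_i^\square$ and $p_i^\square$ for the box that fixes $x(s)=\alpha$ and leaves the other coordinates free. By Lemma 1.1 they satisfy the sub- and supermodular inequalities and the required cross inequalities.

The relations $p_i\le b_i$ and $L_i\le\alpha\le U_i$ give $p_i'\le b_i'$. Since $b'_i(\emptyset)\le0\le p'_i(\emptyset)$, both functions vanish on the empty set. By induction the new system has an integer solution. Extending it by $x(s)=\alpha$ gives an integer point of $Q$.

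(b) Let $x^i$ be a point of $Q_i$ in the box. The definitions give $p_i^\square(X)\le x^i(X)\le b_i^\square(X)$ for all $X$. Hence $p_i^\square\le b_i^\square$, and as before both functions vanish on the empty set. By Lemma 1.1 and part (a), the system $(p_i^\square,b_i^\square)$ has an integer solution $x$.

We have $b_i^\square\le b_i$ and $p_i^\square\ge p_i$, so $x\in Q$. We also have $b_i^\square(s)\le u(s)$ and $p_i^\square(s)\ge\ell(s)$, so $x$ lies in the box. $\square$

**Remark.** Every $x\in Q_i$ satisfies $L_i\le x(s)\le U_i$. The proof therefore shows that a finite maximum or minimum of one coordinate over $Q$ is attained at an integer point. Fixing that coordinate leaves a compliant system. Consequently all lexicographic optima of $Q$ are integral.

For finite functions given by evaluation oracles the proof is a polynomial algorithm. Each of the numbers $L_i$ and $U_i$, and each value of a reduced function, is found by submodular minimization.

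### 2. Exchanges

**Exchange Theorem 2.1.** *Let $x$ and $y$ be distinct integer points of the polyhedron $Q$ of a compliant system. Then there is a non-zero vector $d\in\{0,\pm1\}^S$ such that*

- *$x+d\in Q$;*
- *$d(s)$ has the sign of $y(s)-x(s)$ whenever $d(s)\ne0$;*
- *$|d(S)|\le1$.*

We need some preparation. Define the slack functions

$$\sigma_i(X)=b_i(X)-x(X),\qquad \tau_i(X)=x(X)-p_i(X).$$

They are non-negative and submodular, and their finite values are integers. For $i\ne j$ the cross inequality becomes

$$\sigma_i(X)+\tau_j(Y)\ge\sigma_i(X-Y)+\tau_j(Y-X). \tag{2.1}$$

Let $D^+=\{s:y(s)>x(s)\}$ and $D^-=\{s:y(s)<x(s)\}$. Negating all vectors and functions interchanges $\sigma$ with $\tau$ and $D^+$ with $D^-$. We use this symmetry freely.

An index $i$ *blocks* $s\in D^+$ if $\sigma_i$ vanishes on some set containing $s$. The zero sets of $\sigma_i$ are closed under intersection, so there is then a smallest such set $T_i(s)$. For $s\in D^-$ we make the same definitions with $\tau_i$ in place of $\sigma_i$.

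Let $G_i$ be the bipartite digraph on $D^+\cup D^-$ that has an arc $st$ whenever $i$ blocks $s$ and $t$ is an element of $T_i(s)$ on the other side.

If $i$ blocks $s\in D^+$, then $y(T_i(s))\le b_i(T_i(s))=x(T_i(s))$, so $T_i(s)$ meets $D^-$. By symmetry, *a node has an outgoing arc in $G_i$ if and only if $i$ blocks it.*

**Lemma 2.2.** *If $st$ is an arc of $G_i$ and an index $j\ne i$ blocks $t$, then $ts$ is an arc of $G_j$.*

**Proof.** We may assume that $s\in D^+$. By (2.1), $\sigma_i$ vanishes on $T_i(s)-T_j(t)$. This is a proper subset of $T_i(s)$, since it misses $t$. Hence it does not contain $s$, which means that $s\in T_j(t)$. $\square$

Call a directed path or circuit of $G_i$ *chordless* if its nodes induce no further arc of $G_i$. A path may consist of a single node. The next lemma says that such an exchange, chosen by looking at one index, respects the constraints of all indices. Its first case is the usual argument for shortcut-free augmentations (compare FT, Proposition V.3.10).

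**Lemma 2.3.** *Let $C$ be either a chordless directed circuit of $G_i$, or a chordless directed path of $G_i$ whose last node is not blocked by $i$ and whose first node is blocked by no index other than $i$. Let $C^+$ and $C^-$ be the sets of its nodes in $D^+$ and $D^-$, and let $d=\chi_{C^+}-\chi_{C^-}$. Then $x+d\in Q$.*

**Proof.** By symmetry it suffices to show that $d(X)\le\sigma_j(X)$ for all $j$ and $X$. Suppose that this fails for some $j$, and call $X$ *violating* if $d(X)>\sigma_j(X)$.

*Case 1: $j=i$.* Take a maximal violating set $X$. Suppose that some $s\in X\cap C^+$ has a successor $t\notin X$ on $C$. Put $T=T_i(s)$. Since $C$ is chordless, $T\cap C^-=\{t\}$, and so $d(X\cup T)\ge d(X)-1$.

The set $X\cap T$ contains $s$ and is a proper subset of $T$, so $\sigma_i(X\cap T)\ge1$. Submodularity now gives $\sigma_i(X\cup T)\le\sigma_i(X)-1$. Thus $X\cup T$ is a larger violating set, which is impossible.

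So $X$ contains the successor of every element of $X\cap C^+$ that has one. But $d(X)\ge1$. It follows that $C$ is a path, that its last node lies in $X\cap C^+$, and that $d(X)=1$. Then $\sigma_i(X)=0$, so $i$ blocks the last node. This is a contradiction.

*Case 2: $j\ne i$.* Take a minimal violating set $X$. Suppose that some $s\in X\cap C^+$ has a predecessor $t\notin X$ on $C$. Put $T=T_i(t)$. Then $\tau_i(T)=0$ and $T\cap C^+=\{s\}$, so $d(X-T)\ge d(X)-1$.

The set $T-X$ contains $t$ and is a proper subset of $T$, so $\tau_i(T-X)\ge1$. Inequality (2.1) gives $\sigma_j(X-T)\le\sigma_j(X)-1$. Thus $X-T$ is a smaller violating set, which is impossible.

So $X$ contains the predecessor of every element of $X\cap C^+$ that has one. As in Case 1, it follows that $C$ is a path, that its first node lies in $X\cap C^+$, and that $\sigma_j(X)=0$. Then $j$ blocks the first node, again a contradiction. $\square$

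**Proof of Theorem 2.1.** The nodes of a path or circuit in $G_i$ alternate between $D^+$ and $D^-$. Hence the vector $d$ of Lemma 2.3 has all the required properties.

If some $G_i$ has a directed circuit, a shortest one is chordless and we are done. So assume that every $G_i$ is acyclic.

Suppose that some node is blocked by at most one index. Let $i$ be that index, or any index if there is none. Take a shortest path in $G_i$ from this node to a node not blocked by $i$. It exists because $G_i$ is acyclic and blocked nodes have outgoing arcs. It has no forward chord because it is shortest, and no backward chord because $G_i$ is acyclic. So Lemma 2.3 applies.

In the remaining case every node is blocked by at least two indices. Choose $i$ such that $G_i$ has an arc. Since $G_i$ is acyclic, it has an arc $st$ whose head $t$ is not blocked by $i$. By Lemma 2.2,

$$s\in T_j(t)\quad\text{for every } j \text{ that blocks } t .$$

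Now let $l$ block $s$. Some $j\ne l$ blocks $t$, and $ts$ is an arc of $G_j$. By Lemma 2.2 again,

$$t\in T_l(s)\quad\text{for every } l \text{ that blocks } s .$$

By symmetry we may assume that $s\in D^+$. We have shown that every $\sigma_l$ is positive on the sets containing $s$ but not $t$, and that every $\tau_j$ is positive on the sets containing $t$ but not $s$. Therefore $d=\chi_s-\chi_t$ has the required properties. $\square$

Repeating the exchange leads from $x$ to $y$ in at most $\|x-y\|_1$ steps. For finite functions each step takes polynomial time, since the sets $T_i(s)$ are found by submodular minimization. We obtain:

**Corollary 2.4.** *Let $x$ and $y$ be integer points of the polyhedron $Q$ of a compliant system, and let $k$ be an integer between $x(S)$ and $y(S)$. Then $Q$ has an integer point $x'$ with $x'(S)=k$ that lies coordinatewise between $x$ and $y$.* $\square$

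**Corollary 2.5.** *Let $c\in\mathbb Z^S$. Suppose that every $Q_i$ in a compliant system is non-empty and symmetric about $c/2$. Then $Q$ has an integer point $x$ with*

$$\lfloor c/2\rfloor\le x\le\lceil c/2\rceil\qquad\text{and}\qquad x(S)=\lfloor c(S)/2\rfloor .$$

**Proof.** Each $Q_i$ contains $c/2$. By Theorem 1.2(b), $Q$ has an integer point $x$ in the stated box. The point $c-x$ also lies in $Q$ and in the box. Apply Corollary 2.4 to $x$ and $c-x$. $\square$

### 3. Limits of the theory

*The polyhedron $Q$ need not be integral.* Let $H$ be a simple graph on $S$. For each edge $e$, let $b_e$ be the rank function of the matroid whose only circuit is $e$, and let $p_e\equiv0$. This is a compliant system, because every $b_e$ is monotone. Its integer solutions are the stable sets of $H$. For a triangle, $(\frac12,\frac12,\frac12)$ is a vertex of $Q$. So the endpoints of the interval given by Corollary 2.4 are NP-hard to compute, and compliant systems are not integral submodular flow systems in disguise.

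*One exception per function is best possible.* Let $S=\{1,2,3,4\}$.

- Let $b(X)$ count the pairs among $12$ and $34$ that meet $X$.
- Let $b'(X)$ count the pairs among $13$ and $24$ that meet $X$.
- Let $p(X)$ count the pairs among $14$ and $23$ that are contained in $X$.

The vector $x\equiv\frac12$ satisfies $p\le x\le\min(b,b')$. Every solution has $x(S)=2$, and hence has sum 1 on each of the six pairs. So there is no integer solution. Thus Theorem 1.2 fails if one function is exempted from compliance with two others.

*Without compliance, anything can happen.* The homomorphic image of a vector $x$ under a partition $\{S_1,\dots,S_k\}$ is $\varphi(x)=(x(S_1),\dots,x(S_k))$. Prescribing $\varphi(x)$ is the simplest way to add a g-polymatroid constraint to a submodular flow system. FT, Section V.5, asks for linear descriptions of homomorphic images and of sums of submodular flow polyhedra. The following elementary construction shows that these have no special form.

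**Proposition 3.1.** *For every non-empty integral polytope $P\subseteq\mathbb R^k$ there are an integral submodular flow polytope $F$, a partition and an integral g-polymatroid $K$ such that*

$$\varphi(F)=P\qquad\text{and}\qquad F+K=\{x:\varphi(x)\in P\}.$$

**Proof.** Take two nodes $r$ and $r'$, and an edge $r'r$ whose flow is fixed to 1. For each vertex $v$ of $P$ add a new path from $r$ to $r'$. It consists of one unlabelled edge directed along the path and, for each $i$, of $|v(i)|$ edges labelled $i$. The edges labelled $i$ are directed along the path if $v(i)>0$, and against it otherwise. Give the bounds $[0,1]$ to edges directed along a path, and the bounds $[-1,0]$ to the others. For each $i$ add one more edge labelled $i$, with flow fixed to 0.

A feasible circulation sends an amount $\mu_v\ge0$ along the path of $v$, where $\sum_v\mu_v=1$. Its sum on the edges labelled $i$ is $\sum_v\mu_vv(i)$.

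Let $F$ be the projection of this circulation polytope to the labelled edges, and partition these edges by their labels. By Proposition I.2.2, $F$ is a submodular flow polytope, and $\varphi(F)=P$. Finally, $K=\{x:\varphi(x)=0\}$ is a direct sum of g-polymatroids, and $F+K=\varphi^{-1}(P)$. $\square$

In particular, the facets of a sum of two submodular flow polyhedra can have arbitrary integer coefficients.

## Chapter III. APPLICATIONS

### 1. Adaptable vectors

A single g-polymatroid already gives rise to large compliant systems. Let $p$ and $b$ be compliant on $S\cup W$, where $S$ and $W$ are disjoint and $W\ne\emptyset$. For each $w\in W$ let integers $\alpha_w\le\beta_w$ be given. Call $x\in\mathbb R^S$ *$w$-adaptable* if, for every $\gamma\in[\alpha_w,\beta_w]$, some point of $Q(p,b)$ agrees with $x$ on $S$ and has the value $\gamma$ at $w$.

**Theorem 1.1.** *If a $w$-adaptable vector exists for each $w\in W$ separately, then one integer vector is $w$-adaptable for all $w\in W$. The component sums of all such integer vectors form an interval of integers.*

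**Proof.** For $X\subseteq S$ put

$$b_w(X)=\min\big(b(X),\,b(X+w)-\beta_w\big),\qquad p_w(X)=\max\big(p(X),\,p(X+w)-\alpha_w\big).$$

Proposition I.2.1, applied to $S+w$, shows that $x$ is $w$-adaptable if and only if $x\in Q(p_w,b_w)$. Since such a vector exists, both functions vanish on the empty set. They are sub- and supermodular by Lemma II.1.1.

Let $w\ne w'$. The value $b_w(X)$ comes from a set $X'\in\{X,X+w\}$, and $p_{w'}(Y)$ comes from a set $Y'\in\{Y,Y+w'\}$. The difference $X'-Y'$ contains $w$ exactly when $X'$ does, and $Y'-X'$ contains $w'$ exactly when $Y'$ does. So the cross inequality for $p$ and $b$ at $X',Y'$ gives the cross inequality for $p_{w'}$ and $b_w$ at $X,Y$. Now apply Theorem II.1.2 and Corollary II.2.4. $\square$

For example, the net inflow vectors of the feasible flows in a network with integer capacities form a g-polymatroid. Let $W$ be a set of terminals. Suppose that, for each terminal, the loads at the inner nodes can be fixed so that this terminal can operate throughout a prescribed range while the other terminals adjust. Then one integer load vector serves all terminals in this way.

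### 2. Colouring orthogonal matroids

Two matroids on $S$ are *orthogonal* if no circuit of one meets a circuit of the other in exactly one element. A matroid is orthogonal to its dual. More generally, if subspaces of $\mathbb F^S$ are pairwise orthogonal, then so are the matroids whose circuits are their minimal non-empty supports.

**Lemma 2.1.** *Let $N$ and $N'$ be orthogonal matroids with rank functions $r$ and $r'$.*

(a) *The functions $b=r$ and $p(Y)=|Y|-r'(Y)$ are compliant.*

(b) *$N$ is orthogonal to $N'^{(k)}$ for every $k\ge1$.*

**Proof.** (a) We need

$$r(X)-r(X-Y)+r'(Y)-r'(Y-X)\ge|X\cap Y|.$$

Let $X\cap Y=\{s_1,\dots,s_t\}$. Add these elements to $X-Y$ in increasing order, and to $Y-X$ in decreasing order. The two sets to which $s_j$ is added are disjoint. By orthogonality they cannot both span $s_j$ in their respective matroids. So each $s_j$ raises at least one of the two ranks.

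(b) Let $C$ be a circuit of $N'^{(k)}$ and let $s\in C$. Partition $C-s$ into $k$ independent sets of $N'$. Each of them spans $s$, since otherwise $C$ would have such a partition too. Thus $s$ lies in a circuit of $N'$ contained in $C$. A circuit of $N$ meeting $C$ exactly in $s$ would meet this smaller circuit exactly in $s$. $\square$

**Theorem 2.2.** *Let $N_1,\dots,N_m$ be pairwise orthogonal matroids on $S$. Suppose that $S$ can be covered by $k$ independent sets in each $N_i$ separately. Then $S$ can be partitioned into $k$ sets that are independent in all the $N_i$ and whose sizes differ by at most one. Given independence oracles, such a partition can be found in polynomial time.*

**Proof.** We first ignore the sizes and remove one colour class at a time, as do Takazawa and Yokoi (2019). The case $k=1$ is trivial. For $k\ge2$, let $b_i$ be the rank function of $N_i$, and let $p_i(Y)$ be $|Y|$ minus the rank of $Y$ in $N_i^{(k-1)}$. By Lemma 2.1 these functions form a compliant system.

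The integer points of $Q_i$ are exactly the vectors $\chi_I$ such that $I$ is independent in $N_i$ and $S-I$ is independent in $N_i^{(k-1)}$. By hypothesis each $Q_i$ is non-empty. So Theorem II.1.2 gives one set $I$ that works for all $i$. The restrictions of the matroids to $S-I$ are pairwise orthogonal, and induction on $k$ gives a partition into $k$ common independent sets.

Suppose now that two classes $I$ and $J$ satisfy $|I|\ge|J|+2$. Restrict the matroids to $I\cup J$ and form the system above with $k=2$. Both $\chi_I$ and $\chi_J$ are solutions. Corollary II.2.4 gives a partition of $I\cup J$ into two common independent sets of sizes $|I|-1$ and $|J|+1$. This decreases the sum of the squares of the class sizes. Hence at most $|S|^2$ such steps make the sizes almost equal.

The running time follows from the algorithmic remarks in Chapter II and Proposition I.2.3. $\square$

Aharoni et al. (2017, Conjecture 4.2) asked whether the union of two common independent sets of two matroids can always be split into two common independent sets of almost equal size. Theorem 2.2 confirms this for orthogonal matroids, and for any number of them.

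Taking matroids with a single circuit, we get an equitable form of Lovász's theorem.

**Corollary 2.3.** *Suppose that every edge of a hypergraph has at least two nodes and that no two edges meet in exactly one node. Then the nodes can be split into two classes, whose sizes differ by at most one, so that every edge meets both classes.* $\square$

Maps provide natural triples of orthogonal matroids. Let $G$ be a graph cellularly embedded in a closed surface, and let $G^*$ be its dual. Let $G^z$ be the graph whose nodes are the zigzag (Petrie) walks of $G$, in which each edge of $G$ joins the walks of its two traversals. The three graphs have the same edge set; see Lins (1982).

**Corollary 2.4.** *If $G$, $G^*$ and $G^z$ are all 4-edge-connected, then the edges can be split into two sets, whose sizes differ by at most one, each of which is connected and spanning in all three graphs.*

**Proof.** Each edge has four flags, given by a choice of an end and a side. These flags are paired in three different ways: by ends, by sides and by zigzag traversals. Two pairs of different kinds share exactly one flag.

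Consider a vertex and a face. The inner product of their edge-incidence vectors, counted with multiplicity, is therefore the number of flags lying in both. These flags come in pairs, namely the corners, so their number is even. Each corner also belongs to a single zigzag walk, so the same argument applies to the other two combinations.

Thus the three cut spaces over $GF(2)$ are pairwise orthogonal, and so are the three bond matroids. A 4-edge-connected graph has two disjoint spanning trees (Tutte (1961), Nash-Williams (1961)). Hence each bond matroid can be covered by two independent sets. Theorem 2.2 gives two complementary sets of almost equal size, neither of which contains a cut of any of the three graphs. $\square$

### 3. Halving the cuts of a connectivity function

A *connectivity function* on $V$ is a symmetric submodular function $f:2^V\to\mathbb Z$ with $f(\emptyset)=0$. It is non-negative, and it satisfies

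$$f(X)+f(Y)\ge f(X-Y)+f(Y-X). \tag{3.1}$$

We say that $f$ has *parity set* $T$ if $f(X)\equiv|X\cap T|\pmod2$ for all $X$. Then $|T|$ is even. A vector $z$ is *smooth* if $z(V)=0$, $z(v)=\pm1$ for $v\in T$, and $z(v)=0$ for $v\notin T$. Let $\lambda(u,v)$ be the minimum of $f(X)$ over the sets $X$ separating $u$ from $v$.

If $f$ is the cut function of a graph, then $T$ is the set of nodes of odd degree. A smooth vector $z$ is the in-degree minus the out-degree of some orientation if and only if $z(X)\le f(X)$ for all $X$ (FT, Lemma III.3.1). In that orientation $(f(X)-z(X))/2$ edges leave $X$. So the strong orientation theorem, in its form with almost equal in- and out-degrees, says that some smooth $z$ satisfies

$$|z(X)|\le f(X)-2\lfloor\lambda(u,v)/2\rfloor\qquad\text{whenever } X \text{ separates } u \text{ from } v. \tag{3.2}$$

Nash-Williams obtains $z$ by orienting a pairing $M$ of $T$. The number of pairs of $M$ leaving a set $X$ is at most the right-hand side of (3.2), and in particular at most $f(X)$.

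Such pairings need not exist for connectivity functions. Let $r$ be the rank function of the affine geometry $AG(3,2)$. This matroid equals its dual, so $f(X)=2r(X)-|X|$ is a connectivity function, with $T=V$. Each of the 14 planes has $f=2$, and would therefore have to contain a pair of $M$. But each of the four pairs lies in only three planes.

Compliant systems provide a substitute. Fix a set $W\subseteq V$ of at least two *terminals*. For $A\subseteq W$ put

$$\lambda(A)=\min\{f(X):X\cap W=A\}.$$

The formulation below is modelled on the locking theorems for multiflows of Lovász (1976), Cherkassky (1977), and Karzanov and Lomonosov (1978).

**Theorem 3.1.** *Let $f$ be a connectivity function with a parity set, and let $\mathcal H$ be a cross-free family of subsets of $W$. Then there is a smooth vector $z$ such that*

$$|z(X)|\le f(X)-2\lfloor\lambda(A)/2\rfloor\qquad\text{whenever } X\cap W=A\in\mathcal H. \tag{3.3}$$

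**Proof.** We may add to $\mathcal H$ the empty set, all singletons, and the complements of all members. For a smooth $z$, inequality (3.3) is unchanged when $X$ is replaced by $V-X$.

Call a terminal $w$ *tight* if $f(w)=\lambda(\{w\})$. We prove by induction on $|W|$ that $z$ can be chosen to satisfy, in addition,

$$|z(X-w)|\le f(X)-f(w)\qquad\text{whenever } w \text{ is tight and } X\cap W=\{w\}. \tag{3.4}$$

Since $f(w)-|z(w)|=2\lfloor f(w)/2\rfloor$, inequality (3.4) implies (3.3) for $A=\{w\}$.

*Case 1. No member $A$ of $\mathcal H$ satisfies $2\le|A|\le|W|-2$.* Define set functions on $V$ as follows. All values not listed are $+\infty$.

- $F_0(X)=f(X)$ for $X\subseteq V-W$.
- For a tight terminal $w$, put $F_w(X)=f(X+w)-f(w)$ for $X\subseteq V-W$.
- For any other terminal $w$, put $F_w(\emptyset)=0$, and put $F_w(X)=f(X)-2\lfloor\lambda(\{w\})/2\rfloor$ when $X\cap W=\{w\}$.

Each $F_i$ is submodular and non-negative, and vanishes on the empty set. Its finite values satisfy $F_i(X)\equiv|X\cap T|\pmod 2$. For $i\ne j$ we have

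$$F_i(X)+F_j(Y)\ge F_i(X-Y)+F_j(Y-X).$$

Indeed, this is trivial if $X$ or $Y$ is empty or if the left-hand side is infinite. Otherwise it is (3.1), applied to two sets that have no terminal in common.

It follows that the functions

$$b_i(X)=\tfrac12\big(|X\cap T|+F_i(X)\big),\qquad p_i(X)=\tfrac12\big(|X\cap T|-F_i(X)\big)$$

form a compliant system. Each $Q_i$ contains $\chi_T/2$ and is symmetric about it. Corollary II.2.5 gives an integer point $x\in Q$ with $0\le x\le\chi_T$ and $x(V)=|T|/2$.

The vector $z=2x-\chi_T$ is smooth, and $|z(X)|\le F_i(X)$ for all $i$ and $X$. These inequalities give (3.4), and they give (3.3) for the empty set and the singletons. The remaining members of $\mathcal H$ are complements of these.

*Case 2. Some $A\in\mathcal H$ satisfies $2\le|A|\le|W|-2$.* Choose $Z$ with $Z\cap W=A$ and $f(Z)=\lambda(A)$. Form two smaller instances.

- In the first, shrink $V-Z$ to a new terminal $a_1$ and keep the members of $\mathcal H$ contained in $A$.
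- In the second, shrink $Z$ to a new terminal $a_2$ and keep the members of $\mathcal H$ contained in $W-A$.

Both instances have fewer terminals, and their families are cross-free. Both functions have parity sets, which contain the new terminal exactly when $f(Z)$ is odd. By the choice of $Z$, the terminals $a_1$ and $a_2$ are tight. Shrinking does not decrease $\lambda(B)$ for a set $B$ that is kept, so tight terminals remain tight.

Induction gives vectors $z_1$ and $z_2$. Replacing $z_2$ by $-z_2$ if necessary, we may assume that $z_1(a_1)=-z_2(a_2)$. Let $z$ agree with $z_1$ on $Z$ and with $z_2$ on $V-Z$. Then $z$ is smooth.

Since $\mathcal H$ is cross-free, every member or its complement is contained in $A$ or in $W-A$. By symmetry it suffices to consider a set $X$ with $B=X\cap W\in\mathcal H$ and $B\subseteq A$. The set $X-Z$ contains no terminal. Apply (3.4) to $a_2$ in the second instance, and then use submodularity:

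$$|z(X-Z)|\le f(X\cup Z)-f(Z)\le f(X)-f(X\cap Z). \tag{3.5}$$

The first instance gives

$$|z(X\cap Z)|\le f(X\cap Z)-2\lfloor\lambda(B)/2\rfloor .$$

Adding this to (3.5) proves (3.3). If $B=\{w\}$ and $w$ is tight, the first instance also gives

$$|z((X\cap Z)-w)|\le f(X\cap Z)-f(w).$$

Adding this to (3.5) proves (3.4). $\square$

Some restriction on $\mathcal H$ is necessary. Let $f$ be the cut function of a star with four leaves, let $W$ be the set of leaves, and let $\mathcal H$ contain all pairs of leaves. Then (3.3) would require $z(u)+z(v)=0$ for any two leaves, which is impossible.

For a general family $\mathcal H$, Theorem 3.1 does not assert that $z(X)\le f(X)$ for all $X$. It does so when there are at most three terminals, because the family of all subsets of $W$ is then cross-free. Moreover $\lambda(A)\ge\lambda(u,v)$ whenever $u\in A$ and $v\in W-A$. We obtain the strong orientation theorem for three terminals of an arbitrary connectivity function with a parity set.

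**Corollary 3.2.** *Let $f$ be a connectivity function with a parity set, and let $W$ consist of at most three elements. Then there is a smooth vector $z$ that satisfies $z(X)\le f(X)$ for all $X\subseteq V$ and satisfies (3.2) for all distinct $u,v\in W$.* $\square$

With four terminals there are crossing terminal cuts, and the argument above does not apply. We leave the general case open.

**Problem 3.3.** Does every connectivity function with a parity set have a smooth vector satisfying (3.2) for all distinct $u,v\in V$?
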